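# Interleaved Pipeline Clusters Are Optimal on Every Network, up to Polylogarithmic Factors in Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices with different speeds, memories and links can jointly train a model that none of them can hold. We ask how fast they can do so, and how they should be organized. We study one exact gradient step for a chain of $L$ equal-sized layers on an arbitrary undirected network of $n$ nodes. Links have no latency, data is not compressed or coded, and each layer evaluation runs on one device. A layer is at least as large as one activation. The batch has at least $n$ examples, whose activations together are at least as large as a layer.

We give two families of cut inequalities that every schedule obeys, however it pipelines, shards, offloads or recomputes. We then prove a converse. If the inequalities can be met in time $T$, a linear program yields a schedule that takes time $T\cdot\mathrm{polylog}(nL)$ and uses $\mathrm{polylog}(nL)$ times the memory of each node. This schedule always has the same form: disjoint clusters run interleaved pipelines with offloaded weights, and combine their gradients over parallel rings. The classical bounds from single cuts suffice for very large batches, but in general they miss a factor of $\Omega(\sqrt L)$.

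## 1 Introduction

Decentralized training pools hardware that was never designed to work together. A fast accelerator may have little memory, its neighbour may have memory but no speed, and both may share a slow link to everyone else. Many ways of dividing the work are available, and the best one depends on all three resources at once.

Ravnest [1] proposes one organization. It groups peers into clusters, runs a model-parallel pipeline in each cluster, and averages the clusters over parallel rings. A genetic algorithm chooses the clusters from the peers' RAM and bandwidth. The convergence theorem of [1] counts updates, so it leaves two questions open. How long must an update take on a given pool? And can a different architecture be much faster?

This paper answers both questions for exact gradient steps, up to polylogarithmic factors in time and memory. The guarantee holds on each network separately, against the best schedule for that network. In distributed computing such a guarantee is called universal optimality [2].

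The main obstacle is that memory can be borrowed. A device can keep weights elsewhere and fetch them when needed. It must then gather many examples to amortize each fetch, and these examples are withheld from the rest of the pipeline while they wait. Such arrangements can be nested, and they compete for links, memory and examples.

Under Assumption 1 below, our contributions are the following.

- **A lower bound for all schedules.** Its main inequality involves two sets of nodes. One limits the supply of examples and the other limits the supply of weights.
- **A matching schedule on every network**, up to polylogarithmic factors in time and memory. It keeps Ravnest's clusters and rings, and adds nested interleaving, offloading and recomputation. It is synchronous, so no gradient is stale.
- **Cluster formation with a guarantee.** The plan is found in polynomial time when bandwidth ratios are polynomially bounded.
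- **A simple law for large batches.** A set of nodes holding at most half the model is limited by its memory times its boundary bandwidth. Apart from device speeds, and up to the same factors, this is the only limit.

The polylogarithmic exponent is large and we have not optimized it. The lower bound does not cover methods that change the computation, such as local updates or compression.

## 2 Related Works

### 2.1 Data and Model Parallelism

The building blocks of our schedule are known. They are microbatch pipelining [3], interleaved stages [4], looping a whole batch through each stage so that weight transfers are amortized [5], offloading [6], and logarithmic checkpointing [7]. Ring all-reduce along a depth-first traversal of a tree is due to Patarasuk and Yuan [8]. What we add is a way to nest these blocks, and a proof that the result is always near-optimal.

### 2.2 Training over the Internet

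Yuan et al. [9], like Ravnest, place pipeline stages by evolutionary search. NEST [10] searches a family of hybrid strategies under network and memory constraints. Erdil and Schneider-Joseph [11] derive data-movement limits for the standard forms of parallelism. These works optimize within chosen families of schedules.

The closest optimality result is Tyurin's [12]. He determines, up to logarithms, the time complexity of nonconvex stochastic optimization on bandwidth-limited graphs, using Gomory–Hu trees and Steiner tree packing. That result ranges over optimization methods, but each worker computes full gradients. Ours fixes the computation and treats workers that cannot hold the model.

### 2.3 Communication Bounds

Memory-dependent communication bounds originate with Hong and Kung [13]. Ballard et al. [14] apply them to subsets of processors and obtain contention lower bounds for several topologies. Corollary 1.1 shows that, for large-batch training, bounds of this type are attained on every network up to polylogarithmic factors. Our two-set inequality combines the Hong–Kung argument with the accounting behind Little's law.

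Hu, Koutris and Blanas [15] give optimal Cartesian product algorithms on trees by packing squares whose sides depend on bandwidth. Our outermost layout uses the same geometry. Their problem has no memory limits, device speeds or chain dependencies. We pass from graphs to trees by Räcke's decomposition [16, 17].

## 3 Proposed Method

The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. Link $e$ carries at most $c_e>0$ bytes per second, counting both directions. Node $i$ has $r_i$ bytes of memory. It performs $v_i$ layer evaluations per second and may share this speed among concurrent evaluations. Nodes with $v_i>0$ are *devices*; the others are switches or storage. We write $r(U)=\sum_{i\in U}r_i$, and likewise for other vectors. The bandwidth leaving $U$ is $c(\delta U)$.

The model is a chain of $L\ge2$ layers, the last of which includes the loss. Each layer has $w$ bytes of weights, so the model has $M=Lw$ bytes. The input of a layer for one example has $a$ bytes, and so does its adjoint.

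A forward evaluation needs the layer and its input in the memory of one device while it runs. A backward evaluation also needs the adjoint of the output. It returns the adjoint of the input and adds to a gradient accumulator.

A *step* begins with one copy of the weights, distributed as the schedule chooses. It ends when the gradient summed over $B$ examples lies beside that copy. Let $T^*$ be the infimum of the durations of all such schedules.

We write $A\lesssim A'$ if $A\le \log^{O(1)}(nL)\,A'$, with absolute constants. Put $S=\min\{aB,M\}$ and $\lambda=1+\lfloor\log_2n\rfloor$.

### 3.1 Work Allocation

We use the following published result.

**Tree decomposition [16, 17].** *There is a tree $\mathcal T$ of height $O(\log n)$ with leaf set $V$ and the following property. Give each tree edge the bandwidth of the cut of $G$ that it defines. Then any demands between leaves that can be routed in $\mathcal T$ can be routed in $G$ with congestion $O(\log^2n\log\log n)$. For polynomially bounded bandwidth ratios, $\mathcal T$ can be computed in polynomial time.*

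Fix a target time $T$, a root of $\mathcal T$ and a depth-first order. Let $d=O(\log n)$ bound the number of nodes on a path to the root.

The *budget* $s_e$ of a tree edge is $T$ times its bandwidth. A *subtree* $U$ consists of a node and all its descendants. Let $s_U$ be the budget of the edge above $U$, with $s_{\mathcal T}=0$. A proper subtree, and the edge above it, are *thin* if $s_U<S/8$. For a set $W\subseteq U$ of tree nodes, let $s(\delta_UW)$ be the total budget between $W$ and $U\setminus W$. Vectors on $V$ are zero at internal nodes.

We seek $x,y\ge0$ on $V$ that satisfy three conditions. First,
$$x(V)=BL/2,\qquad y(V)=2B,\qquad x_i\le v_iT. \tag{1}$$
Second, for every thin subtree $U$,
$$aw\,x(U)\le2s_U^2,\qquad\text{and } x(U)=0\text{ if }s_U<w/2. \tag{2}$$
Third, for every subtree $U$, every power of two $\beta\in[1/8,BL]$ with $a\beta\ge s_U$, and every $W\subseteq U$,
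$$w\,x(W)\le\big(8\beta+y(U)\big)\,r(W)+2\min\Big\{1,\frac{M}{a\beta}\Big\}\,y(U)\,s(\delta_UW). \tag{3}$$

For fixed $U$ and $\beta$, the max-flow min-cut theorem turns (3) into the existence of a flow inside $U$. Leaf $i$ supplies $wx_i$ and absorbs at most $(8\beta+y(U))r_i$. Edge $e$ has capacity $2\min\{1,M/(a\beta)\}\,y(U)s_e$. These quantities are affine in $(x,y)$, so (1)–(3) is a linear program of polynomial size.

Given a solution, discard the devices with $x_i<BL/(4n)$ and round the other $x_i$ down to powers of two. There are $O(\log n)$ values. Let $\mu$ be the value with the largest total, and let $D$ be its set of devices. For $B\ge n$,
$$\mu\ge L/8,\qquad BL\lesssim\mu|D|\le BL. \tag{4}$$

### 3.2 Nested Interleaved Model Parallel Training

Let $g$ be the least power of two with $g\ge\max\{2,\log_2L\}$. Let $J$ be the least integer with $g^J\ge L$, so that $J\le g$. Define
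$$\beta_j=\mu/g^j,\qquad \bar\eta_j=\min\{\mu/L,\ g^jw/a\}.$$
Let $\eta_j$ be the least power of two that is at least $\max\{1,\bar\eta_j\}$. For $a\le w$ we have $\bar\eta_j\le\eta_j\le8\bar\eta_j$.

**Groups.** For $1\le j\le J$, delete the tree edges with $s_e<a\beta_j$. A *level-$j$ group* $X$ is the set of devices of $D$ in one remaining component, if this set is nonempty. Let $U_X$ be the subtree at the top node of that component. Groups merge as $j$ grows.

Call $X$ *small* if $g^j|X|<L$, and *large* otherwise. Call it *crowded* if $y(U_X)>8dJB|X|/|D|$.

**Teams.** Each device of $D$ is a level-0 team. For $j=1,\dots,J-1$, treat each small level-$j$ group $X$ as follows.

- If $X$ is crowded, discard its level-$(j-1)$ teams.
- Otherwise, sort those teams by size. Partition the teams of each size into sets whose cardinalities are distinct powers of two. Each set becomes a level-$j$ team, and its members are that team's *children*.
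- Discard the new teams that have fewer than $|X|/(4J\lambda^2)$ devices.

Team sizes are powers of two, and a level-$j$ group has at most $\lambda^2$ level-$j$ teams. A retained level-$j$ team is *final* if its level-$(j+1)$ group is large. Each team names one of its devices as its *port*. Children are ordered by the depth-first order of their ports.

**Data layout.** The model will be cut into *blocks* of at most $\zeta$ consecutive layers, with $\zeta$ fixed in Section 3.3. Blocks may be empty.

A *window* of a level-$j$ team of size $k$ is a run of $kg^j$ blocks. For $j\ge1$ it is cut into $g$ consecutive *laps*, and each lap into one window per child, in order. Recursively, each device owns $g^j$ blocks of the window.

Each device of the team has a *level-$j$ store*. At level 0 this is its own memory. At higher levels it is space borrowed from other nodes, and every stored item is split among them in the proportions given by Lemma 3. A window is *loaded* when each device has its blocks and their accumulators in its level-$j$ store.

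The team keeps activations in its *buffer*, which is split evenly among these stores. Data moves between teams through their devices and ports.

**Jobs.** A job applies a loaded window to at most $k\eta_j$ examples in the buffer. A *forward job* produces the outputs in time $kf_j$. A *reverse job* takes the inputs and the output adjoints, and produces the input adjoints and gradient contributions in time $kb_j$. At level 0 the device does this directly, one example at a time. With $\gamma=\eta_j/\eta_{j-1}$, set
$$
\begin{aligned}
f_0&=b_0=\eta_0T/\mu,\\
f_j&=(g+3)\gamma(1+2/g)f_{j-1},\\
b_j&=f_j+(g+3)\gamma\,(b_{j-1}+3\lambda f_{j-1}).
\end{aligned}\tag{5}
$$

Now let $j\ge1$, and let the team have $q$ children of size $k'$. Split its examples into $\gamma q$ *cohorts* of at most $k'\eta_{j-1}$ examples. To do one lap, a cohort leaves the team's buffer, follows a route through the children without waiting, and returns. Each move takes time $k'f_{j-1}/g$.

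The *forward route* runs a forward job at each child in order. It takes time at most $q\Pi$, where $\Pi=(1+2/g)k'f_{j-1}$.

The *reverse route* is binary checkpointing [7], with the cohort carrying its own checkpoints. For a single child it is one reverse job. For a longer interval of children, it starts and ends at the first child and proceeds as follows:

1. Run forward jobs across the first half and save the result.
2. Reverse the second half.
3. Drop the saved result and move back, child by child.
4. Reverse the first half.

Each example carries $O(\lambda)$ activations. Each recursion depth adds at most one forward job and two arrivals per child. Counting entry and exit, a child therefore sees one reverse job and at most $3\lambda$ other operations. The route takes time at most $q\Pi$, where now $\Pi=k'(b_{j-1}+3\lambda f_{j-1})$.

A *sweep* consists of periods $0,\dots,g+2$, each of length $\Lambda=\gamma q\Pi$. Cohort $u\in\{0,\dots,\gamma q-1\}$ starts its $l$-th lap at time $l\Lambda+u\Pi$, for $1\le l\le g$. Since $q\Pi\le\Lambda$, it finishes each lap before starting the next. Lap $l$ takes place within periods $l$ and $l+1$. The children's windows for that lap are loaded during period $l-1$, and their accumulators are added back during period $l+2$.

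A forward job is one sweep with the forward route. A reverse job first makes such a sweep and saves the input of every lap. It then sweeps the laps in the opposite order with the reverse route. The durations are those in (5).

### 3.3 Cluster Formation and Parallel Multi-Ring All-Reduce

Select among the final teams in three rounds.

1. Keep the level $j_*$ and size $k$ whose final teams contain the most devices. Let $\theta$ be the fraction of $D$ that they contain.
2. In each level-$(j_*+1)$ group $Y$, discard these teams if together they have fewer than $\theta|Y|/2$ devices.
3. Round the number of teams in each group down to a power of two, and keep the value $P_0$ with the largest total. Round the number of groups down to a power of two.

Let $P$ teams remain. List them by group, ordering groups by the depth-first order of their top nodes. Within a group, use the depth-first order of the ports. Put
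$$m=kg^{j_*},\qquad \beta=\beta_{j_*},\qquad H=a\beta,\qquad K=wm.$$
Let $p$ be the largest power of two that is at most $\min\{P_0,L/m\}$. Cut the model into $pm$ blocks, with $\zeta=\lceil L/(pm)\rceil$.

We form $C$ clusters of $p$ teams each. Set $C=1$ and use only the first $p$ teams in either of two cases: $\beta>B/8$, or $j_*\ge1$ and the level-$j_*$ group $X$ of some remaining team has $U_X=\mathcal T$. Otherwise set $C=P/p$.

Consider a grid with $C$ rows and $p$ columns, whose cells have height $H$ and width $K$. Order its cells by recursive halving. A rectangle with $u$ rows and $z$ columns is split into upper and lower halves if $u>1$ and either $z=1$ or $uH\ge zK$. Otherwise it is split into left and right halves.

Assign the listed teams to the cells in this order. Each row is a cluster. Each column is responsible for one window, and its ports form a ring in depth-first order.

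### 3.4 The Algorithm

**Algorithm 1: Planning and executing one step**

1. Starting from $T=BL/v(V)$, double $T$ until (1)–(3) is feasible for some root. Form the teams and clusters. The initial copy of the weights is the set of loaded windows of cluster 1.
2. Broadcast each window along its ring in $C$ pieces, using $2(C-1)$ rounds of length $T/C$.
3. Divide the batch evenly among the clusters, in cohorts of at most $k\eta_{j_*}$ examples. Every $k(b_{j_*}+3\lambda f_{j_*})$ seconds, each cluster starts a cohort on the reverse route through its $p$ teams. Moves take time $kf_{j_*}/g$.
4. Sum the gradients into cluster 1 by running line 2 backwards.

These times are nominal. The whole schedule is slowed uniformly until it respects all speeds and bandwidths.

### 3.5 Theoretical Analysis

**Assumption 1.**

1. **Free scheduling.** Examples and labels can be read anywhere at no cost. Data may be split, copied, stored, discarded and sent along any paths. Links have no latency, relaying uses no memory, and adding gradients is free. Evaluations may be repeated.
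2. **No coding.** Weights and activations are stored and moved as plain bytes. A forward evaluation after the first layer reads the output of one earlier evaluation.
3. **Sizes.** We have $a\le w$ and $B\ge\max\{n,w/a\}$. Every device has $r_i\ge w$, there is at least one device, and $r(V)\ge M$.

For square dense layers acting on vectors, $w/a$ is the width of the layer.

#### 3.5.1 Notations and Definitions Used

For $U\subseteq V$ write $s(U)=T\,c(\delta U)$. Call $T$ *cut-feasible* if there are $\nu,h,\omega\ge0$ on $V$ with
$$\nu(V)=BL,\qquad h(V)=B,\qquad\omega(V)=M,\qquad\nu_i\le v_iT,$$
such that for all $U,W\subseteq V$,
$$w\,\nu(U\cap W)\le\Big(\frac{2s(U)}a+\frac{\nu(U)}L\Big)r(W)+s(W)\min\Big\{h(U),\frac{2r(U)}a\Big\}, \tag{6}$$
$$\nu(U)\le\frac{s(U)}a\Big\lfloor\frac{\omega(U)+s(U)}w\Big\rfloor\qquad\text{whenever }\omega(U)+s(U)<M. \tag{7}$$
Here $\nu$ describes where the work is done, $h$ where the examples spend their time, and $\omega$ where the weights start. Cut-feasibility is preserved when $T$ increases. Let $T_{\rm cut}$ be the infimum of the cut-feasible times.

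**Theorem 1.** *Under Assumption 1, the following hold on every network.*

1. *$T^*\ge T_{\rm cut}$.*
2. *Algorithm 1 computes the exact gradient in time $\lesssim T_{\rm cut}$, using memory $\lesssim r_i$ at every node $i$.*

*Given $\mathcal T$ and rational inputs, the plan is computed in polynomial time.*

**Corollary 1.1.** *Under Assumption 1, let $\Phi$ be the maximum of $\varphi(V)$ subject to $0\le\varphi_i\le v_i$ and*
$$aw\,\varphi(U)\le c(\delta U)\,r(U)\qquad\text{for all }U\subseteq V\text{ with }r(U)\le M/2. \tag{8}$$
*Then $T^*\ge BL/(8\Phi)$. For all sufficiently large $B$, a step can be completed in time $\lesssim BL/\Phi$ with memory $\lesssim r_i$ at every node.*

The proofs are in Appendices A and B.

## 4 An Example Where Single Cuts Fail

Let $L\ge16$ be a square and let $B=w/a\ge2\sqrt L+1$. There are $\sqrt L$ sites. Each has an accelerator with memory $8w$ and speed at least $\sqrt L/a$, joined by a link of bandwidth $\sqrt L$ to a host with memory $8w\sqrt L$ and speed zero. Each host has a link of bandwidth 1 to a common switch.

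Taking $\varphi=\sqrt L/a$ on every accelerator satisfies (8). An accelerator in $U$ without its host is paid for by its own link and memory. If $U$ contains whole sites and $r(U)\le M/2$, some host lies outside $U$. A switch link is then cut, and this link times the hosts' memory pays for those sites. So the single-set bounds allow $T=aB=w$.

Now apply (6) with $U$ a site and $W$ its accelerator, and sum over the sites:
$$wBL\le16\sqrt L\,TB+8wB+\sqrt L\,TB.$$
Hence $T^*\ge w\sqrt L/34$. The batch is too small for all the accelerators to amortize their weight transfers at once.

## 5 Conclusion

In the model of Assumption 1, two families of cut inequalities determine the time of a training step on any network, up to polylogarithmic factors in time and memory. One architecture attains the bound everywhere: clusters of nested interleaved pipelines joined by rings. We do not know whether a constant factor of extra memory suffices. Latency, unequal layers, tensor parallelism and coded communication remain open.

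# APPENDIX

## A Proof for Theorem 1

Part 1 is Lemma 1. We prove the rest using Lemmas 2–5.

**Planning.** The search starts at $BL/v(V)\le T_{\rm cut}$. By Lemma 2 it stops at some $T\le2T_{\rm cut}$.

A time $T$ is cut-feasible once some device has $v_iT\ge BL$ and every nontrivial cut has $s(U)\ge aBL+M$. To see this, put all of $\nu$ and $h$ on that device. Hence the number of doublings is polynomial in the input length. Each doubling requires polynomially many linear programs, and the rest of the plan is obtained by sorting and flow computations.

**Nominal time.** Lines 2 and 4 take time at most $2T$ each. Write $\eta=\eta_{j_*}$. By Lemma 4, cohorts start at intervals $\lesssim m\eta T/\mu$, and each finishes within $p$ intervals. So line 3 takes time
$$\lesssim\Big(\frac{B}{Ck\eta}+p\Big)\frac{m\eta T}{\mu}=\Big(\frac{B}{C\beta}+\frac{pm\eta}{\mu}\Big)T\lesssim T.$$
The last step uses $C\beta\gtrsim B$ and $pm\le L$ from Lemma 3, and $\eta\le8\mu/L$.

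**What remains.** Lemma 4 bounds the use of memory and speed. It also shows that the rate on each tree edge $e$ is $\lesssim s_e/T$, apart from two kinds of traffic:

- *pipeline traffic* between the ports of consecutive teams in a cluster, at rate $\lesssim H/T$;
- *ring traffic*, at rate $\lesssim K/T$ on each ring link.

It suffices to prove the same bound for these. All transfers run between leaves, so the tree decomposition then routes them in $G$ with congestion $\lesssim1$ at every instant. A uniform slowdown by a factor $\lesssim1$ completes the proof.

**One cluster.** If $C=1$ there is no ring traffic. Since $p\le P_0$, the cluster lies in one level-$(j_*+1)$ component, whose edges have budget at least $H/g$. Its ports are in depth-first order, so each edge lies on at most two pipeline links. The bound follows.

From now on let $C>1$.

**Step 1: if $j_*\ge1$, then $K\le8H$.** Let $X$ be the level-$j_*$ group of a selected team, and let $U=U_X$. Since $C>1$, the subtree $U$ is proper and $s_U<H\le aB/8$.

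If $U$ is thin, (2) gives $HK=aw\mu k\le2s_U^2\le2H^2$. Otherwise $S/8\le s_U<aB/8$, so $S=M$ and $K\le M<8H$.

**Step 2: edge budgets.** Let $e$ have $t\ge1$ selected ports below it. We claim that
$$s_e\gtrsim\min\{H,M\},\qquad s_e\gtrsim K,\qquad s_e\gtrsim\min\{\sqrt{tHK},\,S\}. \tag{9}$$

For the first bound, take a port below $e$ and its level-$(j_*+1)$ group $Y$, which is large. If $e$ lies in the component of $Y$, then $s_e\ge H/g$. Otherwise all of $Y$ lies below $e$. If $e$ is then thin,
$$2s_e^2\ge aw\mu|Y|\ge HM/g.$$
If it is not thin, $s_e\ge S/8\gtrsim\min\{H,M\}$, because $H\lesssim aB$ by Lemma 3.

For $j_*\ge1$, the second bound follows from the first, Step 1 and $K\le M$. For $j_*=0$ we have $K=w$. A thin edge above a selected device has $s_e\ge w/2$ by (2). Any other edge has $s_e\ge S/8\ge w/8$, since $aB\ge w$.

The third bound is immediate unless $e$ is thin. In that case the teams wholly below $e$ contribute $HK=aw\mu k$ each, and at most $2s_e^2$ in total by (2). If a team has devices on both sides of $e$, then $j_*\ge1$ and $e$ lies in its level-$j_*$ component. So $s_e\ge H$, and there are at most $\lambda^2$ such teams. Each contributes $HK\le8s_e^2$. Thus $tHK\lesssim s_e^2$.

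**Step 3: traffic between ports.** Every level-$(j_*+1)$ component that meets the subtree below $e$ lies wholly inside it, except possibly the component containing $e$. Hence the ports below $e$ form at most two intervals of our list. Apply Lemma 5 with
$$Z=\min\{\sqrt{2tHK},\,CH,\,pK\}.$$
Since $CH\lesssim aB$ and $pK\le M$, (9) gives $Z\lesssim s_e$.

A ring crosses $e$ only if $e$ splits its column, and then it crosses twice. So the ring traffic on $e$ has rate $\lesssim(K+Z)/T\lesssim s_e/T$.

The pipeline traffic on $e$ has rate $\lesssim(H+Z)/T$. If $H<pK$, then $H<M$ and (9) gives $H\lesssim s_e$. If $H\ge pK$, the grid is filled row by row. As $p$ divides $P_0$, each cluster then lies in one level-$(j_*+1)$ component. Pipeline traffic therefore uses only edges with $s_e\ge H/g$. In both cases its rate is $\lesssim s_e/T$.

**Step 4: ring traffic inside a team.** This arises only when $j_*\ge1$. Between the port and the devices, its rate is $\lesssim K/T\le8H/T$. It uses edges of budget at least $H$, each shared by at most $\lambda^2$ teams.

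Between a device and its store, the rate is $\lesssim wg^{j_*}/T$. The team's group $X$ is small, so $g^{j_*}|X|\eta_{j_*}\le8\mu$. This rate is therefore $\lesssim\rho_X$, which Lemma 3 allows. ∎

## B Proof for Corollary 1.1

Take a cut-feasible $T$ and a set $U$ with $r(U)\le M/2$. Inequality (6) with $W=U$ gives
$$w\nu(U)\le4s(U)r(U)/a+w\nu(U)/2.$$
So $\varphi=\nu/(8T)$ satisfies (8), and $T\ge BL/(8\Phi)$. Part 1 of Theorem 1 gives the lower bound.

Conversely, let $\varphi$ attain $\Phi$. Put $T=BL/\Phi$, $\nu=T\varphi$ and $h=\nu/L$, and take any $\omega$. Let $B$ be so large that every nontrivial cut has $s(W)\ge M$. Then (7) is trivial. We check (6) with all memories doubled, for nonempty $W$.

If $r(W)>M/2$, the first term of (6) is at least $2r(W)\nu(U)/L\ge w\nu(U)$.

Otherwise $W\ne V$, so $s(W)h(U)\ge w\nu(U)$. Also, (8) applied to $U\cap W$ gives
$$w\nu(U\cap W)\le\frac{(s(U)+s(W))\,r(U\cap W)}a\le\frac{s(U)r(W)+s(W)r(U)}a.$$
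So (6) holds whichever term attains its minimum. Apply part 2 of Theorem 1 to the network with doubled memories. ∎

## C Proofs for Supporting Lemmas

**Lemma 1.** *The duration $T$ of any schedule is cut-feasible.*

*Proof.* For each example, trace the inputs back from an evaluation of the last layer. This gives a *chain* of $L$ evaluations, one per layer, each reading the output of the one before.

Let $\nu_i$ count the chain evaluations at node $i$. Let $\omega_i$ count the weight bytes that start there. Charge each chain evaluation the time from its start to the start of its successor, or to its own end if it is last. Let $Th_i$ be the total charge at $i$. Then $h(V)\le B$, and we increase $h$ until equality holds.

Fix $U$. Join two consecutive evaluations of a chain if both occur in $U$ and at least half of the intervening activation is in $U$ at every instant between them. This partitions the chain evaluations in $U$ into runs, which we call *visits*.

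*Number of visits.* At most $\nu(U)/L$ visits are whole chains. Every other visit is adjacent to an unjoined pair of consecutive evaluations. If exactly one of the pair is in $U$, the whole activation crosses the cut. If both are, at least half of it leaves and comes back. Either way, $a$ bytes of this activation cross the cut, and the pair is adjacent to at most two visits. So there are at most $2s(U)/a+\nu(U)/L$ visits.

*Total duration.* A visit lasts from the start of its first evaluation to the end of its last. The durations sum to at most $Th(U)$. Each visit also occupies at least $a/2$ bytes of $U$ throughout, and simultaneous visits belong to different examples. So the durations sum to at most $2Tr(U)/a$.

*Work in one visit.* The evaluations of a visit that occur in $W$ use distinct layers. Each byte of these layers is in $W$ when the visit starts, or enters $W$ during it. A visit of duration $t$ therefore has at most $(r(W)+t\,c(\delta W))/w$ evaluations in $W$. Summing over the visits gives (6).

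Finally, at most $\lfloor(\omega(U)+s(U))/w\rfloor$ different layers are ever evaluated in $U$. If $\omega(U)+s(U)<M$, no chain lies wholly in $U$. Each chain that meets $U$ then sends an activation across the cut, so there are at most $s(U)/a$ such chains. This gives (7). ∎

**Lemma 2.** *If $T$ is cut-feasible, then (1)–(3) is feasible for some root.*

*Proof.* Root $\mathcal T$ at a centroid for $\omega$, so that every proper subtree has $\omega(U)\le M/2$. Put $y=h+\nu/L$.

Inequality (7) applies to every thin subtree $U$. If $\omega(U)\le s_U$, it gives (2) for $\nu$. If $\omega(U)>s_U$, it gives $\nu(U)\le B\omega(U)/(4w)$. The maximal subtrees of this second kind are disjoint, so they carry work at most $BL/4$ in total. Set $\nu$ to zero on them and scale the remainder down to total $BL/2$. The resulting $x\le\nu$ satisfies (1) and (2).

It remains to prove (3), and we do so with the original $\nu$ in place of $x$. Let $W'=W\cap V$. If a link of $G$ leaves $W'$, the tree path between its ends leaves $W$. Hence
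$$s(W')\le s(\delta_UW)+s_U.$$

Suppose that $s(\delta_UW)<a\beta$. Then $s(W')\le2a\beta$, and (6) for the pair $(W',W')$ gives $w\nu(W')\le(8\beta+y(U))\,r(W')$.

Suppose instead that $s(\delta_UW)\ge a\beta$. Then $s(W')\le2s(\delta_UW)$. If $a\beta\le M$, apply (6) to the pair $(U\cap V,W')$. If $a\beta>M$, the last term of (3) is at least $2My(U)\ge w\nu(U)$. ∎

**Lemma 3.**

*(a) $L\lesssim pm\le L$, $\zeta\lesssim1$, and $B\lesssim C\beta\lesssim B$.*

*(b) Each device in a small, uncrowded level-$j$ group $X$ can be given a store of $wg^j$ bytes, accessible at rate*
$$\rho_X=\frac{w\mu}{\eta_j|X|\,T}.$$
*All stores together occupy $\lesssim r_i$ bytes at node $i$. Accessing them simultaneously puts a rate $\lesssim s_e/T$ on each tree edge $e$.*

*Proof.* (a) At one level, a leaf lies in at most $d$ of the subtrees $U_X$. Hence $\sum_Xy(U_X)\le2dB$, and the crowded groups contain at most $|D|/(4J)$ devices. The undersized teams at that level also contain at most $|D|/(4J)$ devices. Every level-$J$ group is large, so at least half of $D$ ends up in final teams.

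Round 1 of the selection therefore has $\theta\ge1/(2J\lambda)$. Round 2 discards at most $\theta|D|/2$ devices. Round 3 keeps at least a $1/(4\lambda)$ fraction of the rest. With (4),
$$BL\lesssim Pk\mu\le BL. \tag{10}$$

Each surviving group $Y$ satisfies $P_0k\ge\theta|Y|/4$ and $g^{j_*+1}|Y|\ge L$. So $P_0m\gtrsim L$. Also $m\le L$, because either $m=1$ or the team lies in a small group. This proves the claims about $pm$ and $\zeta$.

If $C=P/p$, then $C\beta=Pk\mu/(pm)$, and (10) gives the last claim.

In the two exceptional cases $C=1$. The upper bound holds because $\beta\le g\mu|Y|/L\le gB$. The lower bound is immediate if $\beta>B/8$. Otherwise some small, uncrowded level-$j_*$ group $X$ has $y(U_X)=2B$. Then $|X|\ge|D|/(4dJ)$, and $\beta>\mu|X|/L\gtrsim B$.

(b) Since $X$ is uncrowded and small, (4) gives
$$y(U_X)\lesssim\mu|X|/L<\beta_j.$$
We also have $1/8\le\beta_j\le BL$ and $s_{U_X}<a\beta_j$, so (3) applies. Note that
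$$\min\{1,M/(a\beta_j)\}\cdot\mu/L=\bar\eta_j.$$
Thus there is a flow inside $U_X$ in which each device of $X$ sends $w\mu$, node $i$ absorbs $\lesssim\beta_jr_i$, and edge $e$ carries $\lesssim\eta_j|X|s_e$.

Decompose this flow into paths, and split each device's store in proportion to its paths. Dividing the flow by $\beta_j$ gives the bound on space. Dividing it by $\eta_j|X|T$ gives the bound on rates. Over all levels, each node or edge lies in at most $dJ$ of the subtrees $U_X$. ∎

**Lemma 4.** *Put $\tau_j=g^j\eta_jT/\mu$. Then $\tau_j\le f_j\le b_j\lesssim\tau_j$. In the nominal schedule, node $i$ uses memory $\lesssim r_i$ and speed $\lesssim v_i$. Consecutive teams of a cluster exchange data at rate $\lesssim H/T$. Apart from the port-to-port part of these exchanges, line 3 puts a rate $\lesssim s_e/T$ on each tree edge $e$.*

*Proof.* *Durations.* By (5) and $j\le g$,
$$1\le f_j/\tau_j=\big((1+3/g)(1+2/g)\big)^j\le e^5,$$
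$$b_j/\tau_j\le e^5+(1+3/g)\big(b_{j-1}/\tau_{j-1}+3\lambda e^5\big).$$
Therefore $b_j/\tau_j=O(\lambda J)$.

*Concurrency.* Within a sweep, routes start at regular intervals $\Pi$, including from one lap to the next. Every operation on a route lasts at most $\Pi$, so its repetitions never overlap. The same holds for the routes in line 3.

Hence, at any instant, a forward job causes at most one forward job at each child. A reverse job causes at most one reverse job and $3\lambda$ forward jobs at each child. By induction downwards, each team runs at most one reverse job and $3\lambda J$ forward jobs at once. In particular, these counts add across levels instead of multiplying. The numbers of cohorts at a team and of simultaneous moves involving it are likewise $\lesssim1$.

*Memory and speed.* Each running job keeps at most four windows loaded at each child. A device's share of a level-$j$ window takes $O(\zeta wg^j)$ bytes. Each cohort at a level-$j$ team takes $O((g+\lambda)a\eta_j)$ bytes per device, and
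$$a\eta_j\le8wg^j. \tag{11}$$
So a level-$j$ store holds $\lesssim wg^j$ bytes. Lemma 3(b) covers $j\ge1$.

At level 0, the store and the $O(\zeta a)$ bytes of workspace per job take $\lesssim w\le r_i$ bytes. A level-0 job makes at most $2\zeta\eta_0$ evaluations in time $\eta_0T/\mu$. The speed required is therefore $\lesssim\mu/T\le v_i$.

*Weights.* Consider a level-$j$ team of size $k$ in a group $X$, with $j\ge1$. By construction $k\gtrsim|X|$. Its periods have length
$$\Lambda\ge\gamma k\tau_{j-1}=kg^{j-1}\eta_jT/\mu.$$
In each period of a job, each device moves $O(\zeta wg^{j-1})$ bytes between its stores at levels $j$ and $j-1$. The rate is $\lesssim w\mu/(k\eta_jT)\lesssim\rho_X$. The lower store is either local or has an access rate of at least $\rho_X$, since $\eta_j$ and the group size do not decrease with $j$. So Lemma 3(b) covers this traffic.

*Activations.* A move of a cohort to or from a level-$j$ team of size $k$, made on a route through that team, carries $O(\lambda ak\eta_j)$ bytes in time $kf_j/g$. Its rate is
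$$\lesssim a\eta_j/\tau_j=a\beta_j/T.$$
At level $j_*$ this is the claimed $H/T$. Moves between a team's buffer and its own children have rate $\lesssim a\beta_{j-1}/T=ga\beta_j/T$. So every level-$j$ buffer is accessed at total rate $\lesssim a\beta_j/T$.

A move has three kinds of legs. The first two are absent at level 0.

- *Store to device.* The rate per device is $\lesssim a\beta_j/(kT)$. By (11) and $k\gtrsim|X|$, this is $\lesssim\rho_X$.
- *Device to port.* This leg stays in the team's level-$j$ component, whose edges have $s_e\ge a\beta_j$.
- *Port to port, within a level-$j$ team.* This leg also stays in that component. The children are in depth-first order, so each edge lies on at most two paths between consecutive children, besides the entry and exit paths.

At each level $j\ge1$, an edge lies in at most one component, and that component has at most $\lambda^2$ teams. Summing over teams and levels gives the bound. ∎

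**Lemma 5.** *Let $I$ be a union of two intervals in the order of the $C\times p$ grid, with $t$ cells in total. Put $Z=\min\{\sqrt{2tHK},CH,pK\}$. Then $I$ splits $O(\lambda(1+Z/H))$ pairs of horizontally adjacent cells and $O(\lambda(1+Z/K))$ columns. If $H\ge pK$, the order is row by row.*

*Proof.* Since $Cp\le n$, the set $I$ is a union of $O(\lambda)$ rectangles of the recursion. Consider one with $u$ rows and $z$ columns, so that $uz\le t$.

It splits at most $2u$ horizontal pairs, and none if $z=p$. If $z<p$, consider the last left–right split among its ancestors. That ancestor had $2z$ columns and at least $u$ rows. By the splitting rule, either $u=1$ or $uH<2zK\le pK$. In the second case $(uH)^2\le2tHK$ and $uH\le CH$, so $uH\le Z$.

The rectangle splits at most $z$ columns, and none if $u=C$. If $u<C$, the last upper–lower split among its ancestors was applied to a rectangle with $2u$ rows and at least $z$ columns. So either $z=1$ or $zK\le2uH\le CH$. In the second case $(zK)^2\le2tHK$ and $zK\le pK$, so $zK\le Z$.

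Any pair or column split by $I$ is split by one of its rectangles, and summing gives both bounds. Finally, if $H\ge pK$, every rectangle with more than one row is split into upper and lower halves. ∎
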